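# Renyi Entropy Estimation with an Untrusted Prover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating Renyi entropy of a non-integer order $\alpha>1$ takes almost as many samples as there are symbols. We determine how much of this cost can be passed to a prover who knows the distribution but may lie. Fix the accuracy and the order $\alpha=m+\theta$, where $m$ is an integer and $0<\theta<1$. Let $N=2^h$, and let the alphabet size $K$ be at least a large constant times $N$. For private-coin interactive proofs, and up to factors polylogarithmic in $K$, we show the following.

- To verify $H_\alpha\geqslant h$, the optimal number of samples is $\sqrt N$ for $\alpha<2$ and $N^{1-1/\alpha^*}$ for $\alpha>2$, where $\alpha^*=m+\frac{2\theta}{1+\theta}$. To verify $H_\alpha\leqslant h$, it is $N^{1-1/\alpha}$.
- We find the optimal communication for every feasible sample size $n\leqslant N$. It is $(N/n)^{\theta/(1+\theta)}$ for the claim $H_\alpha\leqslant h$. For the claim $H_\alpha\geqslant h$ it is $(N/n)^{1-\theta}$ when $\alpha<2$. When $\alpha>2$ it passes through three regimes, ending with $(N/n)^{(1-\theta^2)/2}$.

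Our protocols have two messages and certify majorization inequalities for powers of the distribution. Our lower bounds allow any number of rounds, and rest on a bound for the Fisher information of a two-party transcript.

**Keywords and phrases** Renyi entropy, sample complexity, interactive proofs, communication complexity, majorization

## 1 Introduction

### 1.1 Renyi Entropy

Renyi entropy measures how well a source resists guessing and how much key material it can supply. The party who needs this number is often not the party who knows the source. A manufacturer may have characterized a random number generator in detail, while the laboratory certifying it can afford few measurements. The laboratory would like to use the manufacturer's knowledge without trusting it.

### 1.2 Estimation and Verification

For integer $\alpha>1$, constant accuracy on $K$ symbols costs $\Theta(K^{1-1/\alpha})$ samples [1]. Obremski and Skorski [15] replaced $K$ in the upper bound by $2^{H_\alpha}$. Non-integer orders are much harder. They need $K^{1-o(1)}$ samples [1], and the exact rate $\Theta(K/\log K)$ was found recently [18] (see also [2]).

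The near-linear bounds use distributions that look alike once the names of the symbols are hidden. A prover can reveal those names. The weaker bound $\Omega(K^{1-1/\alpha})$ of [15] compares two *labelled* distributions that are close in total variation, so no prover can circumvent it. Does a prover then make non-integer orders as cheap as integer ones, and how much must it say?

Interactive proofs for distributions were introduced by Chiesa and Gur [7]. Herman and Rothblum [12] verify Shannon entropy, and all label-invariant properties, with $\tilde O(\sqrt K)$ samples and communication. Later work treats public coins [11] and the cost of proving [13]. The general guarantee of [12] is in total variation. At constant distance it says nothing about $H_\alpha$, which can change by a constant within distance $O(K^{1/\alpha-1})$ [15].

### 1.3 Our contribution

#### 1.3.1 Results

We fix a non-integer order $\alpha=m+\theta>1$, with $m=\lfloor\alpha\rfloor$, and a constant accuracy. The honest prover knows the distribution, and the verifier's coins are private. For a threshold $h$ and a sample size $n$, put

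$$N=2^h,\qquad D=N/n,\qquad w=ND^{-\alpha},\qquad \alpha^*=m+\frac{2\theta}{1+\theta}.$$

**Table 1** The cost of verifying Renyi entropy of non-integer order. Every entry is optimal up to factors polylogarithmic in $K$, provided $K/N$ exceeds a constant.

| Claim | Order | Least sample size $n_0$ | Communication $c_*$ for $n_0\leqslant n\leqslant N$ |
|---|---|---|---|
| $H_\alpha\leqslant h$ | $\alpha>1$ | $N^{1-1/\alpha}$ | $D^{\theta/(1+\theta)}$ |
| $H_\alpha\geqslant h$ | $1<\alpha<2$ | $N^{1/2}$ | $D^{1-\theta}$ |
| $H_\alpha\geqslant h$ | $\alpha>2$ | $N^{1-1/\alpha^*}$ | Equation (1) |

The last entry is

$$c_*=\max\left\{D^{\frac{1-\theta^2}{2}},\ \min\left\{D^{1+\theta}w^{-\frac{1+\theta}{1-\theta}},\ D^{\frac{(1+\theta)(1+2\theta)}{2+\theta}}w^{-\frac{2\theta}{1-\theta}}\right\}\right\}.\tag{1}$$

The precise statements are Theorems 8 and 9. They have three main consequences.

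**(a) A prover saves a polynomial number of samples at every non-integer order.** The exponent of $n_0$ is continuous in $\alpha$, so the jumps at the integers disappear. The exponent $1-1/\alpha$ of [15] is exact for proving that entropy is small. Proving that entropy is large is strictly harder.

**(b) The whole trade-off between samples and communication is determined.** For example, take $\alpha=5/2$ and the claim $H_\alpha\geqslant h$. The optimal pairs $(\log_N n,\log_N c_*)$ form the broken line through

$$\left(\tfrac58,\tfrac{13}{40}\right),\quad\left(\tfrac9{14},\tfrac3{14}\right),\quad\left(\tfrac{15}{23},\tfrac3{23}\right),\quad(1,0).$$

About $N^{0.13}$ bits from an untrusted party thus reduce the sample size from about $N$ to about $N^{0.65}$.

**(c) Verified estimation costs as much as the harder of the two claims** (Corollary 11). For distributions of entropy at most $h$, the cost depends on the alphabet only polylogarithmically.

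#### 1.3.2 Techniques

For the upper bounds, the prover names the probable symbols in a few hash bins. It does not know which bins were chosen because they contain a collision. This certifies a lower bound on $\sum_i(p_i^j-z^j)_+$, which is a majorization inequality for the vector $(p_i^j)$. We then express the power sum through such sums, choosing at each scale $z$ the exponent $j$ that is cheapest to check. Hashing to certify set sizes goes back to [9, 8, 3], and testing a prover against hidden collisions is the idea of [12]. Our weights are those of Horvitz and Thompson [14].

For the lower bounds, the cheating prover runs the honest prover on a different distribution. Moment matching, as in [1, 19], hides the difference from the verifier alone. What remains is a two-party problem of distinguishing joint distributions with equal marginals. Some parts of it resemble set disjointness [4], others resemble gap-Hamming distance [6, 10], and others compose the two, as in the gap-majority problems of [16]. Lemma 7 treats all of them at once. Its proof combines an orthogonal decomposition of the score with the conditioning of [5] and the cut-and-paste property of [4].

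## 2 Preliminaries

Logarithms are to base 2, and $(a)_+=\max(a,0)$. Constants may depend on $\alpha$ and on the accuracy $\delta>0$. The symbols $\tilde O,\tilde\Omega$ hide powers of $\log K$ in upper bounds and of $\log N$ in lower bounds. We write $t=n/N=1/D$, so that $w=Nt^\alpha$.

▶ **Definition 1** (Renyi entropy). For a distribution $p$ on $K$ symbols, $H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$.

▶ **Definition 2** (Proofs). In an *$(n,c)$-proof*, a randomized verifier draws at most $n$ independent samples from $p$ and exchanges at most $c\geqslant1$ bits with a prover. The prover knows $p$ but sees neither the samples nor the verifier's coins. For the claim $H_\alpha\geqslant h$ we require:

- if $H_\alpha(p)\geqslant h$, the honest prover is accepted with probability at least $2/3$;
- if $H_\alpha(p)\leqslant h-\delta$, every prover is accepted with probability at most $1/3$.

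For the claim $H_\alpha\leqslant h$, the two cases are $H_\alpha(p)\leqslant h$ and $H_\alpha(p)\geqslant h+\delta$.

▶ **Definition 3** (Verified estimation). In *verified estimation up to entropy $h$*, the verifier outputs a number or rejects. If $H_\alpha(p)\leqslant h$, the honest prover makes it output $H_\alpha(p)\pm\delta$ with probability at least $2/3$. For every $p$ and every prover, it outputs a number outside this range with probability at most $1/3$.

## 3 Auxiliary Facts

We first rewrite Equation (1) in terms of two scales.

▶ **Lemma 4** (Critical scales). *In the last row of Table 1, let $n_0\leqslant n\leqslant N$ and*

$$x_*=\max\left(t^{\frac{1+\theta}2},w^{-\frac1{1-\theta}}\right),\qquad y_*=t^{\frac{1+\theta}{2+\theta}}.$$

*Then $c_*=x_*^{2\theta}\min(x_*,y_*)^{1-\theta}t^{-1-\theta}$, and*

$$t\leqslant x_*\leqslant t^{\frac\theta{1+\theta}},\qquad x_*^{\theta-1}=\min(w,c_*),\qquad (x_*^2/t)^\theta\leqslant w,\qquad (y_*/t)^{1+\theta}=1/y_*.$$

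**Proof.** The stated expression increases with $x_*$, and the two candidates for $x_*$ give the two terms of the maximum in (1). At the first candidate, which is at most $y_*$, the expression equals $x_*^{\theta-1}$. This gives the formula for $c_*$ and the second relation. The condition $n\geqslant n_0$ is equivalent to $w\geqslant t^{-\theta(1-\theta)/(1+\theta)}$, which gives the first and third. The fourth follows by substitution. ◀

▶ **Lemma 5** (Hinge representation). *Let $j\geqslant1$ be an integer and $y\in(0,1]$. Let $g$ be $C^1$ on $[0,1]$ and piecewise $C^2$ on $(0,1]$, with $g(0)=0$ and $g'(z)/z^{j-1}\to0$ as $z\to0$. Then*

$$g(u)=\int_0^y(u^j-z^j)_+\,\omega(z)\,dz+\int_y^1(u-z)_+\,\omega(z)\,dz,$$

*where $\omega(z)=\big(g'(z)/(jz^{j-1})\big)'$ for $z<y$, and $\omega(z)=g''(z)-(j-1)g'(y)z^{j-2}/y^{j-1}$ for $z>y$.*

**Proof.** Both sides are $C^1$ and vanish at $0$. Their first derivatives agree on $[0,y]$, and their second derivatives agree on $(y,1)$. ◀

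We now describe the basic protocol. Let $1/K\leqslant t\leqslant1$ and $1\leqslant V\leqslant K^{O(1)}$. The prover knows a vector $u\in[0,1]^K$ with

$$\sum_iu_i^\alpha\leqslant V,\qquad\sum_iu_i\leqslant Vt^{1-\alpha}.\tag{2}$$

The verifier knows a set $\mathcal L$ of symbols and an integer $1\leqslant j\leqslant m+1$. Each $i\in\mathcal L$ is independently *marked* with probability $u_i^j$, and only the verifier sees the marks. For a scale $z\in[K^{-3},1]$, put $\bar z=\max(z,t)$, $G=2^{j+1}V\bar z^{\,j-\alpha}$, and

$$\begin{aligned}
\varphi_j(u,\tau)&=-(u^j-\tau^j)_+,& R&=2^{j+1}Vt^{j-\alpha}&&\text{if }j\leqslant m,\\
\varphi_j(u,\tau)&=\min(u^j,\tau^j),& R&=2^{j+1}V&&\text{if }j=m+1.
\end{aligned}$$

Let $B$ be the power of two in $[Gz^{-j},2Gz^{-j})$, and let $\rho=\min(R,B)/G$. Thus

$$\rho\leqslant\min\left((\bar z/t)^{\alpha-j},\,2z^{-j}\right)\ \text{ if }j\leqslant m,\qquad\rho\leqslant z^{\theta-1}\ \text{ if }j=m+1.\tag{3}$$

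Finally, let $\Lambda=\log^3K$.

> **Algorithm 1: Certifying one scale**
>
> **Input:** $j$, $z$, the marks, a distribution $\nu$ on $[z,2z]$, and a precision $\gamma\in(0,1]$.
>
> 1. Set $\beta=\gamma^2G/\Lambda^2$ and $\ell=2\lceil\log(B\Lambda)\rceil$. Hash the alphabet into $B$ bins with an $(\ell/2)$-wise independent function.
> 2. Open each bin $b$ independently with probability $r_b$. Here $r_b=1/\beta$ if $b$ contains a mark, and $r_b=\min(R,B)/(\beta B)$ otherwise. Abort if more than $\Lambda^3\rho/\gamma^2$ bins are open.
> 3. Send the hash function, the sorted list of open bins, and an independent threshold $\tau_b\sim\nu$ for each open bin.
> 4. Receive at most $\ell$ symbols from each open bin, and abort on any other answer. The honest prover sends those with $u_i>\tau_b$. Let $A_b$ be the set of received symbols that lie in $\mathcal L$.
> 5. Let $X_b$ be the number of marks in $A_b$ if $j\leqslant m$, and in $b\setminus A_b$ if $j=m+1$.
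> 6. Summing over open bins, compute $U=\sum X_b/r_b$ and $U'=\sum\tau_b^j|A_b|/r_b$. Abort if either exceeds $2G$.
> 7. **Return** $U'-U$ if $j\leqslant m$, and $U'+U$ if $j=m+1$.

▶ **Lemma 6** (One scale). *Assume (2) and $\gamma^2G\geqslant\Lambda^2$. Let $\Phi=\sum_{i\in\mathcal L}\int\varphi_j(u_i,\tau)\,\nu(d\tau)$. Algorithm 1 communicates $\tilde O(\rho/\gamma^2)$ bits. Each of the following holds with probability $1-O(1/\Lambda)$.*

1. *With the honest prover, it returns $\Phi\pm O(\gamma G)$.*
2. *With any given prover, it aborts or returns at least $\Phi-O(\gamma G)$.*

See Appendix A for the proof.

The last fact concerns two-party communication. Let $E$ be a finite nonnegative table whose entries sum to an integer $K_0$. We draw $K_0$ independent cells from the distribution $E/K_0$, and give their rows to Alice and their columns to Bob. A *swap* is a table with entries $+1$ at $(a,b),(a',b')$, entries $-1$ at $(a,b'),(a',b)$, and zeros elsewhere.

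▶ **Lemma 7** (Sensitivity to a swap). *Let $f(E)$ be the acceptance probability of a randomized protocol that communicates $c$ bits, including its answer. Let $\chi$ be a swap on four positive entries of $E$, the two smallest being $e_1\leqslant e_2$. Then the derivative of $f$ in direction $\chi$ satisfies*

$$|\partial_\chi f(E)|=O(1)\cdot e_1^{-1/2}\min\left(1,\sqrt{c/e_2}\right),$$

*with an absolute constant.*

See Appendix B for the proof.

## 4 Upper Bounds

▶ **Theorem 8** (Protocols). *Fix a non-integer $\alpha>1$ and $\delta>0$. In each row of Table 1, for $n_0\leqslant n\leqslant N\leqslant K$, the claim has a two-message $(\tilde O(n),\tilde O(c_*))$-proof. Its error probability tends to zero as $K\to\infty$.*

**Proof.** We may assume that $K$ is large. Let $\epsilon>0$ be a small constant, and put

$$S=\Lambda^5n,\quad\lambda_i=Sp_i,\quad u_i=1-e^{-\lambda_i},\quad P=\sum_i\lambda_i^\alpha,\quad W=S^\alpha N^{1-\alpha}\geqslant\Lambda^5w.$$

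Then $P/W=2^{(\alpha-1)(h-H_\alpha(p))}$. In every row, $w\geqslant1$.

**Frequent symbols.** The verifier first draws $O(\epsilon^{-3}S\log K)$ samples. By the Chernoff bound, with probability $1-1/K$ their rescaled frequencies satisfy $|\hat\lambda_i-\lambda_i|\leqslant\epsilon\max(\lambda_i,\epsilon)$ for all $i$. Fix such an outcome and let $\mathcal L=\{i:\hat\lambda_i\leqslant2\epsilon\}$. We have $\lambda_i\leqslant3\epsilon$ on $\mathcal L$ and $\lambda_i\geqslant\epsilon$ elsewhere. Hence

$$P=\sum_{i\notin\mathcal L}\hat\lambda_i^\alpha+\sum_{i\in\mathcal L}u_i^\alpha\pm O(\epsilon P).\tag{4}$$

To produce marks, the verifier draws $j$ fresh batches of $\mathrm{Poi}(S)$ samples, and marks the symbols of $\mathcal L$ that occur in every batch. It rejects in the negligible event that a batch exceeds $2S$. All calls to Algorithm 1 use independent samples and coins, so they can run in parallel.

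**Reduction to a known order of magnitude.** Let $V$ range over $W,2W,4W,\ldots$, up to the first value that is at least $S^\alpha$. If $P\leqslant V$ then (2) holds, because $S\leqslant Wt^{1-\alpha}$.

Say that a protocol *bounds* a quantity $\Psi$ if, with probability $1-O(\log K/\Lambda)$, the honest output is $\Psi\pm O(\epsilon V)$, and any prover causes an abort or an output of at least $\Psi-O(\epsilon V)$. Write $\epsilon'V$ for this error.

For the claim $H_\alpha\geqslant h$, it suffices to bound $P$ whenever $P\leqslant V$. The verifier accepts if every $V$ gives an output of at most $W+\epsilon'V$. This happens when $P\leqslant W$. When $P\geqslant2^{(\alpha-1)\delta}W$, the least $V\geqslant P$ is at most $2P$, and it causes rejection if $\epsilon$ is small.

For the claim $H_\alpha\leqslant h$, it suffices to bound $-P$ whenever $P\leqslant V$. The verifier accepts if some $V$ gives an output below $-2^{-(\alpha-1)\delta}W-\epsilon'V$. When $P\geqslant W$, the least $V\geqslant P$ does so. When $P\leqslant2^{-(\alpha-1)\delta}W$, every $V$ satisfies $P\leqslant V$ and none does so.

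**Combining scales.** By (4), we need only bound $\pm\sum_{i\in\mathcal L}u_i^\alpha$. We will express this sum using integrals of the functions $\varphi_j$ against nonnegative measures. Split each integral into $O(\log K)$ pieces, each supported in an interval $[z,2z]$. Apply Lemma 6 to each normalized piece, and add the outputs with the masses $\omega_z$ of the pieces as weights. It is then enough to choose $\gamma$ for each piece so that

$$\omega_z\gamma G=O(V/\Lambda),\qquad\gamma^2G\geqslant\Lambda^2,\qquad\rho/\gamma^2=\tilde O(c_*).\tag{5}$$

**Case 1: the claim $H_\alpha\leqslant h$.** Apply Lemma 5 to $g(u)=u^\alpha$, with exponent $m$ and $y=t^{\theta/(1+\theta)}$. Below $y$ we get $\omega(z)=\frac{\alpha\theta}mz^{\theta-1}$. Above $y$ we get $0\leqslant\omega(z)\leqslant\alpha^2z^{\alpha-2}$. Thus $-u^\alpha$ has the required form, with $j=m$ below $y$, $j=1$ above $y$, and $\omega_z=O(z^{\alpha-j})$.

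By (2), $\sum_iu_i^m\leqslant2Vt^{-\theta}$. The scales below $K^{-3}$ therefore contribute $o(V)$, and we drop them. On the other scales take $\gamma=1/\Lambda$. The first two conditions of (5) hold because $\omega_zG=O(V)$ and $G\geqslant V\geqslant\Lambda^5$. By (3), $\rho\leqslant(y/t)^\theta$ below $y$ and $\rho=O(1/y)$ above $y$. Both bounds are $O(D^{\theta/(1+\theta)})$.

**Case 2: the claim $H_\alpha\geqslant h$.** Let $x=t$ if $m=1$, and $x=x_*$ otherwise. In both cases $x^{\theta-1}\leqslant\min(w,c_*)$. For $m=1$ this uses $n\geqslant\sqrt N$. Direct integration gives

$$u^\alpha=f(u)+\frac{\alpha(1-\theta)}{m+1}\int_x^\infty\min(u^{m+1},z^{m+1})\,z^{\theta-2}\,dz,$$

where $f(u)=u^\alpha-\frac\alpha{m+1}x^{\theta-1}u^{m+1}$ for $u\leqslant x$, and $f(u)=f(x)$ for $u\geqslant x$.

Since $u\leqslant1$, the part of the measure beyond $1$ can be moved to an atom at $1$. Then $\omega_z=O(z^{\theta-1})$ and $G=\Theta(Vz^{1-\theta})$. With $\gamma=1/\Lambda$, the conditions (5) follow from $G\geqslant V/w\geqslant\Lambda^5$ and $\rho\leqslant x^{\theta-1}\leqslant c_*$.

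It remains to bound $\sum_{i\in\mathcal L}f(u_i)$. If $m=1$, then $0\leqslant f(u)\leqslant\min(u,t)^\alpha\leqslant ut^{\alpha-1}$. The sum is at most $St^{\alpha-1}=o(W)$, and we drop it.

Now let $m\geqslant2$. The function $f$ is $C^1$, with $f'(u)=O(x^\theta u^{m-1})$ and $f''(u)=O(x^\theta u^{m-2})$. Write

$$f(u)=Cx^\theta u^m-g(u)$$

for a large constant $C$. The verifier estimates $\sum_{i\in\mathcal L}u_i^m$ alone, by counting marks with $j=m$. The variance is at most $2Vt^{-\theta}$. After multiplication by $Cx^\theta$, Lemma 4 bounds the standard deviation by $O(\sqrt{Vw})=O(V\Lambda^{-5/2})$, which suffices.

Apply Lemma 5 to $g$, with exponent $m-1$ and $y=y_*$. We obtain

$$\omega(z)=\begin{cases}\frac{Cm}{m-1}x^\theta+O(x^\theta)&z<y,\\[2pt] Cmx^\theta z^{m-3}\big((m-1)z-(m-2)y\big)+O(x^\theta z^{m-2})&z>y,\end{cases}$$

where the $O$-terms do not depend on $C$. So $\omega\geqslant0$ for large $C$. Thus $-g$ has the required form, with $j=m-1$ below $y$, $j=1$ above $y$, and $\omega_z=O(x^\theta z^{m-j})$.

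A piece contributes $O(\omega_zG)=O(V(x/\bar z)^\theta)$. We drop the scales above $\epsilon^{-1/\theta}x$, at a total cost of $O(\epsilon V)$. We also drop those below $K^{-3}$, at a cost of $O(K^{-3}Vt^{-1-\theta})=o(V)$.

On the remaining scales take $\gamma=(\bar z/x)^\theta/\Lambda$, which gives the first condition of (5). The second follows from

$$(\gamma\Lambda)^2G\geqslant(\bar z/x)^{2\theta}V\bar z^{-\theta}\geqslant V(t/x^2)^\theta\geqslant V/w\geqslant\Lambda^5.$$

For the third, we use (3) and Lemma 4. Below $y$ we have $\bar z=O(\min(x,y))$, so

$$\rho/(\gamma\Lambda)^2\leqslant(x/\bar z)^{2\theta}(\bar z/t)^{1+\theta}=x^{2\theta}\bar z^{1-\theta}t^{-1-\theta}=O(c_*).$$

Scales above $y$ remain only if $y=O(x)$. For these,

$$\rho/(\gamma\Lambda)^2=O\big((x/y)^{2\theta}/y\big)=O\big(x^{2\theta}y^{1-\theta}t^{-1-\theta}\big)=O(c_*).$$

There are $O(\log^2K)$ calls in all, so the total failure probability is $O(\log^2K/\Lambda)=o(1)$. ◀

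## 5 Lower Bounds

▶ **Theorem 9** (Optimality). *Fix a non-integer $\alpha>1$ and $\delta>0$, and let $N$ and $K/N$ exceed a sufficiently large constant. In each row of Table 1, every $(n,c)$-proof, with any number of rounds, has $n=\Omega(n_0)$. If $n_0\leqslant n\leqslant N$, it also has $c=\tilde\Omega(c_*)$.*

We will construct random pairs $(p,q)$ such that, with probability $1-o(1)$, $p$ satisfies the claim and $q$ violates it by $\delta$. The samples come from $p$ in *world 0* and from $q$ in *world 1*. In both worlds the prover follows the honest strategy for $p$. Completeness and soundness force the acceptance probabilities to differ by at least $1/3-o(1)$.

We mostly specify a distribution by *intensities* $\lambda_i$ proportional to it. Independent $\mathrm{Poi}(\lambda_i)$ copies of each symbol $i$, put in random order, form a sequence of independent samples. If $\sum_i\lambda_i\geqslant2n$ and $n\to\infty$, this sequence has length at least $n$ with probability $1-o(1)$.

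### 5.1 Samples

In the first row we use the pair of [15]. Let $q$ be uniform on $\lceil2^\delta N\rceil$ symbols, and let $p$ mix $q$ with an atom of weight $N^{1/\alpha-1}$. The two samples are within total variation $nN^{1/\alpha-1}$.

In the second row we use the birthday argument, as in [7]. Let $p$ be uniform on $\lceil N\rceil$ symbols, and let $q$ be uniform on a random subset of size $\lfloor2^{-\delta}N\rfloor$. Conditioned on having no repetition, the two samples have the same law. Hence $n=\Omega(\sqrt N)$.

In the third row, let $n=\lceil\epsilon n_0\rceil$ for a small constant $\epsilon$, and put

$$N_0=\lceil N\rceil,\qquad T=2n/N_0,\qquad x=T^{\theta/(1+\theta)}.$$

In world 0, all $N_0$ symbols have intensity $T$. In world 1, each is independently raised to $x$ with probability $\kappa=A(T/x)^\alpha$, for a large constant $A$. We have $\kappa N_0\to\infty$ and $\kappa x=o(T)$. So $\sum_iq_i^\alpha\geqslant\frac A2N_0^{1-\alpha}$ with probability $1-o(1)$, and $q$ violates the claim by $\delta$.

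Consider the squared Hellinger distance between the two laws of one symbol's count. A value $j\leqslant m$ contributes $O(\kappa^2(x^2/T)^j)$, where $x^2\geqslant T$. The values above $m$ together contribute $O(\kappa x^{m+1})$. Summing over symbols gives

$$O\big(N_0\kappa^2(x^2/T)^m+N_0\kappa x^{m+1}\big)=O(A^2N_0T^{\alpha^*})=O(A^2\epsilon^{\alpha^*}).$$

This is too small for a gap of $1/3-o(1)$ when $\epsilon$ is small. The first part of Theorem 9 follows.

### 5.2 Communication

Let $n_0\leqslant n\leqslant N$. For a constant $C_0$ chosen later, put

$$N_0=C_0N,\qquad T=\frac{n\log N}{N_0},\qquad W=N_0T^\alpha,\qquad J=\lceil\log N\rceil.$$

Then $T\geqslant t$, $W\to\infty$ and $W=\tilde O(w)$.

The construction takes an integer $k\in\{m,m+1\}$, a constant $a\geqslant1$, intensities $T\leqslant y\leqslant x/2\leqslant1/2$, and a number $d\in[y/x,1]$. Put $n_H=aWy^{-\alpha}$ and $Q=n_Hdy^kx$. We assume

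$$(k+1)T\leqslant1,\qquad Q\leqslant W/J^{2k+5},\qquad\text{and}\quad y/T\to\infty\ \text{ if }k\geqslant2.\tag{6}$$

Choose $z_0,\ldots,z_{2J}\in[0,1]$ to maximize the absolute value of the Vandermonde determinant. Their Lagrange polynomials $L_i$ then satisfy $|L_i|\leqslant1$ on $[0,1]$. Symbols are assigned independently to the following classes.

| Class | Expected size | Intensity in world 0 |
|---|---|---|
| floor | $N_0$ | $T$ |
| ceiling | $W$ | $1$ |
| host | $n_H$ | $y$ |
| low class $i=1,\ldots,k+1$ (only if $k\geqslant2$) | $N_0$ | $iT$ |
| high class $i=0,\ldots,2J$ | $W/J$ | $z_i$ |

A class of intensity zero rounds the total up to an integer $K_0=O(N)$. In world 1, symbols keep their classes, but some independently change intensity. We describe the changes by signed measures of total mass zero, and write $\sigma(g)=\int g\,d\sigma$.

**The host changes the entropy.** A host symbol moves to $x$ with probability $\kappa=d(y/x)^k$. Otherwise it moves to $y'$, where $(1-\kappa)y'^k=(1-d)y^k$. Note that $(1-d)y\leqslant y'\leqslant y$. The measure $\sigma_1=n_H(\kappa\delta_x+(1-\kappa)\delta_{y'}-\delta_y)$ satisfies

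$$\sigma_1(u^k)=0,\qquad\sigma_1(u^j)=O(n_Hdy^j)\ \ (1\leqslant j<k),\qquad|\sigma_1|(u^{k+1})\leqslant3Q.$$

**The low classes repair the first $k$ moments.** If $k=1$, let $\sigma_2=0$. Otherwise let $\sigma_2$ be supported on $T,\ldots,(k+1)T$, with $\sigma_2(u^j)=-\sigma_1(u^j)$ for $0\leqslant j\leqslant k$. Inverting a fixed Vandermonde matrix gives

$$\|\sigma_2\|=O\big(n_Hd(y/T)^{k-1}\big)=O(\eta N_0),\qquad\eta=d(T/y)^{\alpha-k+1}=o(1).$$

So $\sigma_2$ can be realized by moving symbols of the low classes from its negative part to its positive part. Also $|\sigma_2|(u^{k+1})=O(Q)$.

**The high classes repair the remaining moments.** Define $\sigma_3(\{z_i\})=-(\sigma_1+\sigma_2)(L_i)$. The measure $\sigma_1+\sigma_2$ annihilates polynomials of degree at most $k$. Markov's inequality for polynomials gives $|L_i^{(k+1)}|=O(J^{2k+2})$ on $[0,1]$. By Taylor's theorem, each atom of $\sigma_3$ is therefore $O(J^{2k+2}Q)$. By (6), the high classes are large enough to realize $\sigma_3$. The sum $\sigma_1+\sigma_2+\sigma_3$ annihilates all polynomials of degree at most $2J$.

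▶ **Lemma 10** (The two worlds are hard to distinguish). *Give Alice the Poisson counts and Bob the classes. For any protocol with $c$ bits, the acceptance probabilities in the two worlds differ by at most*

$$\tilde O\left(\sqrt{Q\min(1,c/W)}+d\sqrt{c\,\max\big((T/y)^{\alpha-k+1},\,y\big)}\right)+o(1).\tag{7}$$

*The second term is absent if $k=1$.*

**Proof.** Record counts above $J$ as zero. This affects the input with probability $O(N/J!)=o(1)$. Let $E_v(j,b)$ be the expected number of symbols with count $j$ and class $b$ in world $v$.

The tables $E_0,E_1$ have the same column sums. For $1\leqslant j\leqslant J$, the function $e^{-u}u^j/j!$ is within $1/(j!J!)$ of a polynomial of degree at most $2J$ on $[0,1]$. So the sums of row $j$ differ by $O(N/(j!J!))$.

Let $b(j)$ be the floor if $j\leqslant m$, and the ceiling otherwise. We remove the difference in row $j$ by moving mass between $E_1(j,b(j))$ and $E_1(0,b(j))$. This changes the law of the whole input by $o(1)$, and makes all marginals equal. With $\Delta=E_1-E_0$, we now have

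$$\Delta=\sum_{j\geqslant1,\ b\neq b(j)}\Delta(j,b)\,\chi_{j,b},$$

where $\chi_{j,b}$ is the swap on rows $j,0$ and columns $b,b(j)$ that equals $+1$ at $(j,b)$.

All intensities are at most 1. In both tables, the other three entries of this swap are therefore $\Omega(M)$, where $M$ is the minimum of the expected size of $b$ and of

$$N_0T^j\ \text{ if }j\leqslant m,\qquad W/j!\ \text{ if }j>m.$$

Let $\bar E=\max_vE_v(j,b)$. In both worlds the expected values of $\sum\lambda_i$ and $\sum\lambda_i^\alpha$ are $O(N_0T)$ and $O(W)$. Hence the expected value of $\sum\lambda_i^j$ is $O(N_0T^j)$ for $1\leqslant j\leqslant m$, and $O(W)$ for $j>m$. It follows that $\bar E=O(M)$.

On the segment $E_0+\tau\Delta$, the smallest entry of the swap is thus $\Omega(\min(\tau,1-\tau)\bar E)$, and the second smallest is $\Omega(M)$. Integrating Lemma 7 over $\tau\in(0,1)$, the cell $(j,b)$ contributes

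$$O\left(\sqrt{\frac{\Delta(j,b)^2}{\bar E}\min\left(1,\frac cM\right)}\right).$$

There are $O(J^2)$ cells with a nonzero contribution, and they are of three kinds.

- *Host cells with $1\leqslant j<k$.* Here $\Delta=O(n_Hdy^j)$ and $\bar E=\Omega(n_Hy^j)$. Thus $\Delta^2/(\bar EM)=O\big(d^2\max((T/y)^{\alpha-j},y^j)\big)$, which is covered by the second term of (7).
- *Low cells with $1\leqslant j\leqslant k$.* Here $\Delta=O(\eta N_0T^j)$, and both $\bar E$ and $M$ are $\Omega(N_0T^j)$. Thus $\Delta^2/(\bar EM)=O(\eta^2)$, which is also covered by the second term.
- *All other host, low and high cells.* Here $|\Delta|=\tilde O(Q)/j!$, by the bounds on $|\sigma_1|(u^{k+1})$, $|\sigma_2|(u^{k+1})$ and $\|\sigma_3\|$. For the host cell in row $k$ we also use $\sigma_1(u^k)=0$. Since $\Delta^2/\bar E\leqslant|\Delta|$ and $M=\Omega(W/(Jj!))$, these cells are covered by the first term.

If $k=1$, only the third kind occurs. ◀

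**Proof of the second part of Theorem 9.** Alice simulates the verifier and announces its decision, which costs one extra bit. Bob knows $p$ from the classes and simulates its honest prover. Since $c_*\leqslant D^2$, we may assume that $D$ exceeds any fixed power of $\log N$. The conditions on the parameters, including (6), then hold for each choice below.

For these choices, the expected total intensity is $\Theta(N_0T)$ in both worlds. The classes other than the host contribute $\Theta(W)$ to the expected value of $\sum\lambda_i^\alpha$. For large $N$, these constants depend only on $\alpha$. Both sums have independent terms in $[0,1]$ and means tending to infinity, so they concentrate.

If the host contributes $W$ to $\sum\lambda_i^\alpha$, the entropy is therefore $\log N_0\pm O_\alpha(1)$. If it contributes at least $AW$, the entropy is at most $\log N_0-\frac{\log A}{\alpha-1}+O_\alpha(1)$. Choose $C_0$ so that the former exceeds $h+\delta$. Then choose $A\geqslant2$ so that the latter is below $h-\delta$. In each case below, (7) must now be at least $1/3-o(1)$.

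**Case 1: the claim $H_\alpha\leqslant h$.** Take $k=m+1$, $a=A$, $d=1$, $y=t^{\theta/(1+\theta)}$ and $x=A^{1/(1-\theta)}y$. The host's contribution falls from $AW$ to $W$. We have $Q/W=O(y^{2-\theta})=O(y)$ and $(T/y)^\theta=\tilde O(y)$. Hence (7) is $\tilde O(\sqrt{cy})+o(1)$, and $c=\tilde\Omega(D^{\theta/(1+\theta)})$.

**Case 2: the claim $H_\alpha\geqslant h$ with $m=1$.** Take $k=a=d=1$, $y=T$ and $x=A^{1/\theta}T$. The host's contribution rises from $W$ to $AW$. Since $Q/W=O(T^{1-\theta})$, we get $c=\tilde\Omega(D^{1-\theta})$.

**Case 3: the claim $H_\alpha\geqslant h$ with $m\geqslant2$.** We may assume $c\leqslant c_*$. For a large constant $r$, take $k=m$, $a=1$ and

$$x=x_*/\log^rN,\qquad y=\min\big(A^{-1/\theta}x,\ y_*\big),\qquad d=A(y/x)^\theta.$$

The host's contribution rises from $W$ to at least $AW$, and $Q=AWx^{1-\theta}$. By Lemma 4, $x_*^{1-\theta}\min(w,c)\leqslant1$. So the first term of (7) is $o(1)$ when $r$ is large.

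Since $y\leqslant y_*$ and $T\geqslant t$, Lemma 4 also gives $(T/y)^{1+\theta}\geqslant y$. The square of the second term is therefore

$$\tilde O\left(\frac{c\,T^{1+\theta}}{x^{2\theta}y^{1-\theta}}\right)=\tilde O(c/c_*).$$

Hence $c=\tilde\Omega(c_*)$. ◀

▶ **Corollary 11** (Verified estimation). *Fix a non-integer $\alpha>1$ and $\delta>0$, and let $N=2^h\leqslant K$ be sufficiently large. Up to factors polylogarithmic in $K$, the least sample size for verified estimation up to entropy $h$ is the value $n_0$ for the claim $H_\alpha\geqslant h$. For $n_0\leqslant n\leqslant N$, the optimal communication is the larger of the two values of $c_*$ for the order $\alpha$. Three messages suffice.*

**Proof.** The prover announces an interval in $[0,h]$ of length at most $\delta/2$, taken from a fixed grid, that contains $H_\alpha(p)$. It proves both endpoints by Theorem 8 with accuracy $\delta/2$. For a threshold $h'\leqslant h$, use the sample size $\min(n,2^{h'})$. Both $n_0$ and, for fixed $n$, $c_*$ are nondecreasing in $N$, which gives the upper bound.

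For the lower bound, use the pairs of Theorem 9 with accuracy $3\delta$ and threshold $h-C$, for a large constant $C$. They fit in the alphabet. Their first members have entropy at most $h$, so an estimation protocol distinguishes the two worlds. ◀

## 6 Conclusion

For every fixed non-integer order above one and constant accuracy, we have determined up to polylogarithmic factors how many samples and bits are needed to verify Renyi entropy. An untrusted prover removes the jump in sample complexity at integer orders. The amount it must say depends on the fractional part of the order and on the direction of the claim.

We did not optimize the logarithmic factors or the dependence on the accuracy. Our protocols also use private coins and a prover who knows the distribution. It would be interesting to see how Table 1 changes when either assumption is dropped.

## A Proof of Lemma 6

**Proof.** For $j\leqslant m$, splitting the sum at $u_i=t$ and using (2) gives $\sum_iu_i^j\leqslant2Vt^{j-\alpha}$. Also $\sum_{u_i>z}u_i^j\leqslant Vz^{j-\alpha}$. For $j=m+1$ we have

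$$\sum_iu_i^j\leqslant V\leqslant B,\qquad\sum_{u_i\leqslant2z}u_i^j\leqslant2Vz^{1-\theta},\qquad\#\{i:u_i>z\}\leqslant Vz^{-\alpha}.$$

In both cases $\sum_iu_i^j\leqslant R$, $\#\{i:u_i>z\}\leqslant B$ and $G\leqslant\min(R,B)$. Moreover, the honest values of $U$ and $U'$ have means at most $G$.

*Communication.* The expected number of open bins is at most $2\min(R,B)/\beta=2\Lambda^2\rho/\gamma^2$. So Step 2 aborts with probability at most $2/\Lambda$. The hash function and each open bin cost $O(\log^2K)$ bits. Here we round the thresholds within $[z,2z]$ to $O(\log K)$ bits, which changes $\Phi$ by at most $1\leqslant\gamma G$.

*Loads.* Take weights in $[0,1]$ with sum at most $B$, and let $k=\ell/2$. The $k$-th moment of the weight in one bin is at most the number of partitions of a $k$-set, which is at most $k^k$. So some bin has weight above $\ell$ with probability at most $B2^{-k}\leqslant1/\Lambda$.

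Apply this to the indicator of $\{i:u_i>z\}$, and also to the weights $u_i^j$ if $j=m+1$. Fix a hash function for which these loads are at most $\ell$. The honest lists then fit in Step 4.

*Second moments.* For a fixed admissible list, $X_b$ is a sum of independent indicators with total mean at most $\ell$. Moreover $r_b=1/\beta$ whenever $X_b>0$. Using also $z^jB\leqslant2\min(R,B)$, we obtain

$$\mathbb E[X_b^2/r_b]\leqslant\beta(1+\ell)\,\mathbb E X_b,\qquad\tau_b^j|A_b|/r_b\leqslant2^{j+1}\ell\beta.\tag{8}$$

*The honest prover.* Let $Z$ be the honest output, computed without aborting. Then $\mathbb EZ=\Phi$. Different bins are independent, so by (8) the variances of $U$, $U'$ and $Z$ are $O(\ell\beta G)=O(\gamma^2G^2/\Lambda)$. Chebyshev's inequality gives the first assertion.

*An arbitrary prover.* Condition on the verifier's message and the prover's answer. The marks in different open bins remain independent. Let $\pi_b=\mathbb Er_b$ be the prior probability of opening $b$. By Bayes' rule, for every function $X$ of the marks in an open bin $b$,

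$$\mathbb E[X/r_b\mid\text{message}]=\mathbb E[X]/\pi_b.\tag{9}$$

Thus the conditional mean of the output is a sum over the symbols $i\in\mathcal L$ in open bins, with weights $1/\pi_b$. If $j\leqslant m$, a listed symbol contributes $\tau_b^j-u_i^j$ and an unlisted one contributes $0$. If $j=m+1$, they contribute $\tau_b^j$ and $u_i^j$ respectively.

The honest prover makes the smaller choice for every symbol. So the conditional mean is at least $Y=\mathbb E[Z\mid\text{message}]$. Since $\mathbb EY=\Phi$ and $\operatorname{Var}Y\leqslant\operatorname{Var}Z$, we have $Y\geqslant\Phi-\gamma G$ with probability $1-O(1/\Lambda)$.

By (8) and (9), the conditional variance of each of $U,U'$ is $O(\ell\beta)$ times its conditional mean. If either mean exceeds $4G$, then Step 6 aborts with probability $1-O(\ell\beta/G)$. Otherwise both variables are within $\gamma G$ of their means with probability $1-O(\ell\beta/(\gamma^2G))$. Both failure probabilities are $O(1/\Lambda)$, which gives the second assertion. ◀

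## B Proof of Lemma 7

**Proof.** By averaging, we may assume that the protocol is deterministic. Let $\mu=E/K_0$, let $(A_i,B_i)_{i\leqslant K_0}$ be the inputs, and let $\Pi$ be the transcript. Sums over $e$ run over the four cells of the swap. Put

$$\xi_i=\frac{\chi(A_i,B_i)}{\mu(A_i,B_i)},\qquad\xi=\sum_i\xi_i,\qquad F=\mathbb E\xi_i^2=\sum_e\frac1{\mu(e)}\leqslant\frac{4K_0}{e_1}.$$

The $\xi_i$ are independent and centered. Differentiating the product measure gives

$$K_0|\partial_\chi f|=\big|\mathbb E[\xi\cdot\mathbf 1_{\rm accept}]\big|\leqslant\big\|\mathbb E[\xi\mid\Pi]\big\|_2.\tag{10}$$

The right side is at most $\sqrt{K_0F}$, which gives $|\partial_\chi f|\leqslant2e_1^{-1/2}$. It remains to prove the bound involving $c$.

*An orthogonal system.* Let $M_i=(\Pi,A_{<i},B_{>i})$, and let $\pi$ be the conditional law of $(A_i,B_i)$ given $M_i$. Define

$$\zeta_i=\frac{F}{\sum_e1/\pi(e)}\cdot\frac{\chi(A_i,B_i)}{\pi(A_i,B_i)},$$

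with $\zeta_i=0$ if $\pi$ vanishes on one of the four cells. Direct calculation gives

$$\mathbb E[\zeta_i\xi_i]=\mathbb E\zeta_i^2=\mathbb E\left[\frac{F^2}{\sum_e1/\pi(e)}\right].$$

The row and column sums of $\chi$ vanish, so $\mathbb E[\zeta_i\mid M_i,A_i]=\mathbb E[\zeta_i\mid M_i,B_i]=0$.

Given $(A_{<i},B_{\geqslant i})$, the variables $A_{\geqslant i}$ and $B_{<i}$ are independent. They stay independent when we also condition on $\Pi$, because a transcript is a rectangle. Hence $\mathbb E[\zeta_i\mid\Pi,A_{<i},B]=0$, and symmetrically $\mathbb E[\zeta_i\mid\Pi,A,B_{>i}]=0$.

It follows that $\zeta_i$ is orthogonal to every function of $\Pi$, and to $\xi_{i'}$ and $\zeta_{i'}$ for $i'\neq i$. Bessel's inequality yields

$$\big\|\mathbb E[\xi\mid\Pi]\big\|_2^2\leqslant\sum_i\big(F-\mathbb E\zeta_i^2\big).\tag{11}$$

*One coordinate.* Fix $i$, and let $P_e$ be the law of $M_i$ given $(A_i,B_i)=e$. For a value $v$ of $M_i$, let $\mathrm{AM}(v)$ and $\mathrm{HM}(v)$ be the arithmetic and harmonic means of the four numbers $P_e(v)$, with weights $1/(F\mu(e))$. Then $\sum_v\mathrm{AM}(v)=1$, and Bayes' rule gives $\mathbb E\zeta_i^2=F\sum_v\mathrm{HM}(v)$.

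For numbers in $[l,r]$ we have $\mathrm{AM}-\mathrm{HM}\leqslant(\sqrt r-\sqrt l)^2$ [17]. This is clear if $l=0$. Otherwise, average $s+lr/s\leqslant l+r$ and use $\mathrm{HM}+lr/\mathrm{HM}\geqslant2\sqrt{lr}$. Writing $d(e,e')=\|\sqrt{P_e}-\sqrt{P_{e'}}\|_2$, we conclude that

$$F-\mathbb E\zeta_i^2\leqslant F\sum_{\{e,e'\}}d(e,e')^2.\tag{12}$$

Name the cells so that $(a,b)$ is the lightest. The other three have probability at least $e_2/K_0$. Put $d_1=d(ab',a'b')$ and $d_2=d(a'b,a'b')$.

By the rectangle property, $P_e(v)$ is a function of the row of $e$ times a function of its column. So $P_{ab}P_{a'b'}=P_{ab'}P_{a'b}$, and

$$d(ab,a'b')=d(ab',a'b)\leqslant d_1+d_2.$$

All six distances in (12) are therefore $O(d_1+d_2)$. Relative entropy dominates the squared distance $\|\sqrt P-\sqrt{P'}\|_2^2$, so the mutual informations satisfy

$$I(A_i;M_i\mid B_i)\geqslant\frac{e_2}{2K_0}d_1^2,\qquad I(B_i;M_i\mid A_i)\geqslant\frac{e_2}{2K_0}d_2^2.$$

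*Summing over coordinates.* By independence of the coordinates,

$$I(A_i;M_i\mid B_i)=I(A_i;\Pi\mid A_{<i},B_{\geqslant i})\leqslant I(A_i;\Pi\mid A_{<i},B).$$

The right sides sum to $I(A;\Pi\mid B)\leqslant c$. The same argument with the coordinates in reverse order gives $\sum_iI(B_i;M_i\mid A_i)\leqslant c$. Combining this with (11) and (12),

$$\big\|\mathbb E[\xi\mid\Pi]\big\|_2^2=O\left(\frac{FK_0c}{e_2}\right)=O\left(\frac{K_0^2\,c}{e_1e_2}\right).$$

Substituting into (10) completes the proof. ◀
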